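# A SHORT PROOF FOR OPTIMAL INCENTIVE MECHANISMS IN STRATEGIC LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the theorem of Jin, Zhang, Khalili, Naghizadeh and Liu on subsidies that replace gaming with improvement in strategic classification. For a classifier aligned with true quality and a convex likelihood, it provides an explicit discount that is incentive compatible, individually rational and, under a cost condition, optimal. We give a short proof that avoids computing best responses to competing mechanisms. Since an agent can always game, any mechanism must pay the price difference between improving and gaming for each unit of improvement it induces. Convexity then bounds the surplus agent by agent, and the explicit discount attains the bound. The original proof uses two premises missing from its statement: the threshold is rationally placed, and agents never overshoot it. We show that optimality can fail without either one, and give the exact condition under which the second can be removed for all populations. We also derive consequences for fairness.

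## 1 INTRODUCTION

This work concerns optimal subsidies in strategic classification, where agents react to a published classifier (Hardt et al., 2016). An agent may *game* the classifier or *improve* its true quality, and several works ask how the decision rule can encourage the latter, see e.g., (Kleinberg & Raghavan, 2020; Alhanouti & Naghizadeh, 2025). Others give the principal an additional instrument, such as subsidized manipulation (Hu et al., 2019) or audits (Ebrahimi & Franceschetti, 2026). Jin et al. (2022) let the principal discount improvement actions. Their main design result, Theorem 3.2, refined as Theorem B.5, constructs an optimal discount in a fixed number of steps. Theirs is the only earlier proof we know.

That proof finds the length and direction of best responses under discounts (Lemmas B.1 and B.2) and derives a minimum effective discount (Lemma B.3). It then selects an action to discount and analyzes two surplus functions by cases. We use a single deviation instead: *any agent could have gamed up to the threshold*. The resulting lower bound on payments holds however many actions a competing mechanism discounts, and however deeply. The rest follows because a convex function on an interval is maximized at an endpoint. The mechanism, its tie-breaking suggestion, and the concavity of its individual surplus are due to Jin et al. (2022). Pricing each outcome first and then maximizing benefit minus price is the classical approach of Grossman & Hart (1983). The cost difference we use also appears as the "rent" that an audit must offset in Ebrahimi & Franceschetti (2026, Lemma 4.2).

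Our contribution is this proof (Appendix A.1), together with the precise scope of the theorem. We prove the feasibility claim of Theorem B.5 as stated. Its optimality claim is false if read literally, so we prove it under the premises that the original proof uses. We also prove optimality against *all* discount mechanisms under a condition on the likelihood, and show that this condition is necessary for a guarantee covering every population. Finally, we recover part of the fairness ranking in their Theorem 4.1 and give a counterexample to the full ranking. We do not revisit their results on hardness, unaligned classifiers, or regression.

## 2 Model for Strategic Classification with Discounts

We use the model of Jin et al. (2022) with the classifier $f(\boldsymbol z)=\mathbf 1\{\boldsymbol w^T\boldsymbol z\ge\tau\}$ fixed. As in their theorem, $\boldsymbol w$ equals the quality vector $\boldsymbol\theta\ge0$. Write $t_+=\max\{t,0\}$.

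**Attributes, Features, and Labels.** An agent's attribute $\boldsymbol x\in\mathcal X\subseteq\mathbb R^N_{\ge0}$ has density $p$. An action $\boldsymbol a\in\mathbb R^M_{\ge0}$ costs $\boldsymbol c^T\boldsymbol a$ and produces the feature $\boldsymbol z=\boldsymbol x+P\boldsymbol a$, where $\boldsymbol c>0$ and $P\ge0$. The first $M_+$ coordinates of $\boldsymbol a$ are improvement and the rest are gaming. With $\boldsymbol v=P^T\boldsymbol\theta$, the agent's *initial*, *true*, and *observed* scores are
$$r=\boldsymbol\theta^T\boldsymbol x,\qquad r'=r+\sum_{j\le M_+}v_ja_j,\qquad z=r+\boldsymbol v^T\boldsymbol a,$$
so $0\le r\le r'\le z$. The agent gains $1$ if it is accepted, that is, if $z\ge\tau$. It *overshoots* if $r<\tau<z$. Its label is positive with probability $l(r')$, where $l$ is nondecreasing. The principal's accuracy is therefore $l(r')$ on an accepted agent and $1-l(r')$ on a rejected one.

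**Conventional Strategic (CS) Learning.** Action $j$ supplies score at the price $c_j/v_j$, which is infinite if $v_j=0$. Let $g$ be the lowest gaming price and $b<\infty$ the lowest improvement price, attained by action $i$. We say that $f$ *incentivizes gaming* if $k:=b-g>0$. Every action satisfies
$$\boldsymbol c^T\boldsymbol a\ \ge\ b(r'-r)+g(z-r')\ =\ g(z-r)+k(r'-r).\tag{1}$$
Without subsidies, then, nobody improves. Agents in the *manipulation margin* $\mathcal M=\{\boldsymbol x\in\mathcal X:0<g(\tau-r)\le1\}$ game up to $\tau$, and the others stay idle. As in the original theorem, $r_f$ denotes the least score in $\mathcal M$.

**Augmented Strategic (AS) Learning.** A *discount mechanism* $G$ has rates $0\le\triangle c_j<c_j$ and a range $[\underline c,\overline c]$. It pays
$$\sigma(\boldsymbol a)=\triangle\boldsymbol c^T\boldsymbol a\cdot\mathbf 1\{\triangle\boldsymbol c^T\boldsymbol a\in[\underline c,\overline c]\}.$$
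The *net cost* $\boldsymbol c^T\boldsymbol a-\sigma(\boldsymbol a)$ is thus positive whenever $\boldsymbol a\ne\boldsymbol 0$. Agents maximize their gain minus net cost, and follow the designer's suggestion when indifferent.

The *individual surplus* $s(\boldsymbol x)$ is the AS accuracy on an agent, minus the CS accuracy, minus the payment. An optimal mechanism maximizes $S(f,G)=\mathbb E[s(\boldsymbol x)]$. A mechanism is *incentive compatible* (IC) if its suggestions are best responses. It is *individually rational* (IR) if neither the agents nor the principal are worse off than in CS.

## 3 Optimal Mechanism in Strategic Classification with Discounts

Suppose that $l$ is convex on $[0,\tau]$, and define
$$\phi(t)=l(t)-kt-g\,(t-\tau)_+,\qquad \rho^*=\min\{t\in[0,\tau]:\phi(t)\le\phi(\tau)\}.$$
The function $\phi$ is convex on $[0,\tau]$. The minimum exists because $l$, being convex and nondecreasing, is continuous on $[0,\tau)$.

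For $\rho\in[0,\tau]$, let $G_\rho$ discount only action $i$, with rate $\triangle c_i=kv_i$ and range $[0,k(\tau-\rho)]$. It suggests that agents in $\mathcal M$ with $r\ge\rho$ reach $\tau$ using action $i$ alone, and that all others keep their CS responses.

Let $G^*=G_{\rho^*}$. Computing it takes two minima over prices and one scalar search, and does not use $p$. This is constant time in the accounting of Jin et al. (2022), where each such operation counts as one step.

**Theorem 3.1.** *Let $\boldsymbol w=\boldsymbol\theta$, let $f$ incentivize gaming, and let $l$ be convex on $[0,\tau]$.*

1. *For every $\rho\in[\rho^*,\tau]$, the mechanism $G_\rho$ is IC and IR, and*
$$S(f,G_\rho)=\mathbb E\big[(\phi(\tau)-\phi(r))\,\mathbf 1\{\boldsymbol x\in\mathcal M,\ r\ge\rho\}\big]\ \ge\ 0.\tag{2}$$

2. *Suppose also that*
$$l(\tau)-l(r_f)\le k(\tau-r_f),\tag{C}$$
$$l(r)\le\tfrac12\ \text{ for every agent rejected in CS}.\tag{R}$$
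*Then $G^*$ is optimal among discount mechanisms under which no agent overshoots. These include all mechanisms with $\underline c=0$.*

3. *Under (C) and (R), $G^*$ is optimal among all discount mechanisms if*
$$l(t)-l(\tau)\le b(t-\tau)\quad\text{for all }t>\tau.\tag{T}$$

Intuitively, moving an agent's true score from $r$ to $r'$ earns the principal at most $\phi(r')-\phi(r)$. By convexity, it is best either to leave the agent at $r$ or to move it all the way to $\tau$, and $G^*$ makes the better choice for each agent.

Condition (C) is the cost condition in Theorem B.5 of Jin et al. (2022). Their proof also assumes a rational threshold, meaning that $l<1/2$ below the margin and $l\ge1/2$ within it. Condition (R) is a weak form of the first half of this assumption. The absence of overshooting is asserted in their Lemma B.1, but it can fail when $\underline c>0$.

Their Algorithm 2 has an extra branch that $G^*$ does not need. The theorem covers that algorithm too, using the second half of their assumption.

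**Corollary 3.2.** *In the setting of Theorem 3.1, the output of Algorithm 2 of Jin et al. (2022) is IC and IR and has $S\ge0$. If $l(r_f)\ge1/2$, parts 2 and 3 hold with this output in place of $G^*$.*

By (2), $S(f,G^*)>0$ exactly when a positive mass of agents in $\mathcal M$ has $l(\tau)-l(r)>k(\tau-r)$. The strict inequality in their Theorem 3.2, which becomes weak in their Theorem B.5, cannot hold unconditionally: if $l\equiv1/2$, no mechanism changes accuracy. The qualifications on optimality are also needed.

**Proposition 3.3.** *In the setting of Theorem 3.1, let $\mathcal X=\mathbb R^N_{\ge0}$ and $\tau>0$.*

1. *Whenever (T) fails, there is a density $p$ for which some discount mechanism strictly outperforms every $G_\rho$ with $\rho\in[\rho^*,\tau]$. This can happen while (C), (R), and $l(r_f)\ge1/2$ hold.*
2. *There is an instance satisfying (C) and (T), but not (R), in which a mechanism with $\underline c=0$ strictly outperforms every such $G_\rho$.*

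Thus, under (C) and (R), the mechanism $G^*$ is optimal among all discounts for every population if and only if (T) holds.

## 4 Demographic Groups and Social Well-Being

Now let two groups share $p$, $l$, $P$, and $f$, while facing different costs and possibly different mechanisms. Group 2 is disadvantaged in cost, with $g_1<g_2$ and $k_1\le k_2$.

**Social Well-being Metrics.** *Efficiency* is the overall fraction of positive labels after agents respond. The *DP gap*, *EO gap*, and *quality gain gap* are the differences, group 1 minus group 2, in acceptance rate, true positive rate, and increase in the fraction of positive labels.

In the outcome AS-dm, the principal chooses the mechanisms. In AS-eff, a third party maximizes efficiency, and in AS-fair it minimizes a combination of the gaps. The third party funds its payments with a tax no larger than the principal's accuracy gain. It can therefore implement exactly the mechanisms with nonnegative total surplus.

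**Corollary 4.1.** *Suppose both groups satisfy all hypotheses of Theorem 3.1, and AS-dm uses $G^*$ in each. Then:*

1. *AS-dm has the same DP gap as CS and a weakly larger quality gain gap.*
2. *AS-fair does at least as well as CS on its fairness objective.*
3. *Efficiency satisfies AS-eff $\ge$ AS-dm $\ge$ CS.*

Theorem 4.1 of Jin et al. (2022) further claims that all three gaps are largest in AS-eff. This can fail, because surplus collected from group 1 may be spent on group 2.

**Proposition 4.2.** *There is an instance of Corollary 4.1 in which all three gaps are positive in AS-dm and zero in AS-eff.*

## REFERENCES

Sura Alhanouti and Parinaz Naghizadeh. Anticipating gaming to incentivize improvement: Guiding agents in (fair) strategic classification. *arXiv:2505.05594*, 2025.

Raman Ebrahimi and Massimo Franceschetti. Strategic classification has a missing lever: Audit risk. *arXiv:2609.22534*, 2026.

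Sanford J. Grossman and Oliver D. Hart. An analysis of the principal-agent problem. *Econometrica*, 51(1):7–45, 1983.

Moritz Hardt, Nimrod Megiddo, Christos Papadimitriou, and Mary Wootters. Strategic classification. In *Innovations in Theoretical Computer Science*, pp. 111–122, 2016.

Lily Hu, Nicole Immorlica, and Jennifer Wortman Vaughan. The disparate effects of strategic manipulation. In *Conference on Fairness, Accountability, and Transparency*, pp. 259–268, 2019.

Kun Jin, Xueru Zhang, Mohammad Mahdi Khalili, Parinaz Naghizadeh, and Mingyan Liu. Incentive mechanisms in strategic learning. Workshop paper at *ICLR*, 2022.

Jon Kleinberg and Manish Raghavan. How do classifiers induce agents to invest effort strategically? *ACM Transactions on Economics and Computation*, 8:1–23, 2020.

## A SUPPLEMENTARY MATERIALS FOR SECTION 3

### A.1 Proof of Theorem 3.1

*Part 1.* Under $G_\rho$, any action is paid at most $kv_ia_i\le k(r'-r)$. By (1) its net cost is at least $g(z-r)$, so no agent can exceed its CS utility. Each suggestion attains that utility, since an agent asked to improve pays $b(\tau-r)$ and receives $k(\tau-r)$, which is within the range. Hence $G_\rho$ is IC, and it is IR for the agents.

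No decision changes, and an improving agent contributes $l(\tau)-l(r)-k(\tau-r)=\phi(\tau)-\phi(r)$. This is nonnegative on $[\rho^*,\tau]$ by convexity, which gives (2) and IR for the principal.

*Parts 2 and 3.* Fix any discount mechanism $G$ and any choice of best responses. An agent with $r\ge\tau$ stays idle and has $s=0$. A rejected agent also stays idle, and it must have $g(\tau-r)\ge1$. Outside the null set where equality holds, it is rejected in CS too, so again $s=0$.

Every other agent has $r<\tau\le z$. It could have gamed up to $\tau$, so its action satisfies $\boldsymbol c^T\boldsymbol a-\sigma(\boldsymbol a)\le g(\tau-r)$. With (1) and $z\ge\max\{r',\tau\}$, this gives
$$\sigma(\boldsymbol a)\ \ge\ k(r'-r)+g\,(r'-\tau)_+ .$$
The AS accuracy on this agent is $l(r')$. The CS accuracy is $l(r)$ if it was accepted, and $1-l(r)\ge l(r)$ by (R) if it was not. Therefore
$$s(\boldsymbol x)\ \le\ \phi(r')-\phi(r).\tag{3}$$

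If $r'\le\tau$, which always holds in part 2, convexity gives $\phi(r')\le\max\{\phi(r),\phi(\tau)\}$. If $r'>\tau$, condition (T) says that $\phi(r')\le\phi(\tau)$. In both parts, then,
$$S(f,G)\ \le\ \mathbb E\big[(\phi(\tau)-\phi(r))_+\,\mathbf 1\{r<\tau\}\big].$$
The integrand vanishes for $r<\rho^*$ by definition. It also vanishes for $r\le r_f$, because (C) says that $\phi(r_f)\ge\phi(\tau)$, and $\phi$ is convex on $[0,\tau]$. Only agents in $\mathcal M$ with $r\ge\rho^*$ remain, so the bound equals $S(f,G^*)$ by (2).

Finally, let $\underline c=0$. Scaling an overshooting action by $\alpha=(\tau-r)/(z-r)<1$ preserves acceptance and any eligibility for payment. The new net cost is at most $\alpha$ times the old one, so no best response overshoots. □

### A.2 Proof of Corollary 3.2

In our notation, Algorithm 2 returns $G^*$ if $l(\rho^*)\ge1/2$, and then there is nothing to prove. Otherwise it returns $G_\rho$ for the least $\rho\in[0,\tau]$ satisfying
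$$[\phi(\tau)-\phi(\rho)]+[2l(\rho)-1]\ge0.$$
If no such point exists, we take $\rho=\tau$, so that nothing is paid. Both brackets are negative below $\rho^*$. Hence $\rho\ge\rho^*$, and part 1 applies.

If moreover (C) holds and $l(r_f)\ge1/2>l(\rho^*)$, then $\rho^*<r_f<\tau$ and $\phi(\rho^*)\le\phi(\tau)\le\phi(r_f)$. Convexity forces $\phi$ to be constant on $[\rho^*,\tau]$. By (2), $G_\rho$ and $G^*$ have the same surplus. □

### A.3 Proof of Proposition 3.3

*Part 1.* Choose $t>\tau$ with $\eta:=l(t)-l(\tau)-b(t-\tau)>0$, and choose $0<2\epsilon<\min\{\tau,1/g,\eta/b\}$. Let $p$ put all scores in $[\tau-2\epsilon,\tau-\epsilon]$, which lies in the margin. Set $u=t-\tau+2\epsilon$, and discount only action $i$, with
$$\triangle c_i=v_i\Big(b-\frac{g\epsilon}{2u}\Big),\qquad \underline c=\overline c=bu-\frac{g\epsilon}{2}.$$
An action is subsidized exactly when $v_ia_i=u$. Taking this improvement alone wins acceptance at net cost $g\epsilon/2<1$, whereas unsubsidized acceptance costs at least $g\epsilon$. Every agent therefore takes it and reaches $r'\ge t$, so
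$$s(\boldsymbol x)\ \ge\ l(t)-l(r)-bu\ =\ l(\tau)-l(r)+\eta-2b\epsilon\ >\ l(\tau)-l(r).$$
The last quantity bounds the integrand in (2).

For an instance, take $N=M_+=1$, $\theta=1$, $P=[1,1]$, $\tau=2$, and $\boldsymbol c=(b,g)=(1.1,1)$. Let $l(r)=0.45+0.05r$ on $[0,2]$, and let $l$ rise linearly to $1$ on $[2,2.1]$. Then $r_f=1$ and $l(r_f)=1/2$. Conditions (C) and (R) hold, and (T) fails at $t=2.1$.

*Part 2.* Keep these parameters, but let $l\equiv1$ and let $x$ be uniform on $[0.75,1]$. Conditions (C) and (T) hold, and (2) is zero. Now offer $\triangle\boldsymbol c=(0.3,0)$ with range $[0,1]$. Almost every agent is rejected in CS but now improves to $\tau$, at net cost $0.8(2-x)<1$. Accuracy rises from $0$ to $1$ and payments are at most $0.375$, so $S\ge0.625$. □

## B SUPPLEMENTARY MATERIALS FOR SECTION 4

### B.1 Proof of Corollary 4.1

The mechanism $G^*$ changes no decision, so it preserves the DP gap. In group $d$ it raises to $\tau$ exactly the agents with
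$$0<g_d(\tau-r)\le1\quad\text{and}\quad l(\tau)-l(r)\ge k_d(\tau-r).$$
The set for group 2 is contained in the set for group 1. The quality gains therefore satisfy $\triangle Q^{(1)}\ge\triangle Q^{(2)}\ge0$, while both are zero in CS. The remaining comparisons hold because the CS and AS-dm outcomes have nonnegative surplus and so are available to either third party. □

### B.2 Proof of Proposition 4.2

Take $\mathcal X=\mathbb R_{\ge0}$, $M_+=1$, $\theta=1$, $P=[1,1]$, and $\tau=10$, with $x$ uniform on $[9,9.1]$. Let $l=1/2$ below $10$ and $l=1$ from $10$ on. Group 1 has population share $0.8$ and $(b,g)=(0.2,0.1)$. Group 2 has share $0.2$ and $(b,g)=(2,1.2)$. The function $l$ is convex on $[0,10]$, and (R) and (T) hold. Condition (C) reads $1/2\le1$ for group 1 and $1/2\le2/3$ for group 2.

In AS-dm, all of group 1 improves to $10$, with individual surplus at least $0.4$. All of group 2 lies outside its margin and is rejected. The DP, EO, and quality gain gaps are $1$, $1$, and $1/2$.

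Every mechanism that is optimal for the principal gives these same gaps. In group 1, (3) shows that $r'<10$ yields no positive surplus. In group 2, acceptance requires a payment of at least $0.08$, and the only possible accuracy gain, $1/2$, requires a payment of at least $0.8$.

A third party can keep the mechanism for group 1 and offer group 2 the rates $(1,0)$ with range $[0,1]$. Group 2 then improves to $10$, with individual surplus at least $-1/2$. Total surplus is at least $0.8\cdot0.4-0.2\cdot0.5>0$, so efficiency $1$ is feasible. Every AS-eff outcome therefore has $r'\ge10$ almost surely. Both groups are then fully qualified and accepted, and all three gaps vanish. □
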